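\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}

\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of Validity for Embedding-Based Adjustment in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit treatment effect estimation when the confounders are hidden and a network on the units stands in for them. Veitch, Wang and Blei state that a cross-fitted doubly robust estimator built from network embeddings is asymptotically normal. We give a short, self-contained proof. In the case their argument treats, ours consists of one algebraic identity and one conditional variance bound, and it needs no restriction on the dependence between embeddings. The same identity proves the general statement when their dependence assumption is read as printed, for all pairs $i,j$. If that assumption is imposed only for $i\neq j$, the general statement is false, and we give counterexamples.
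\end{abstract}

\section{Introduction}

We study the estimator of Veitch, Wang and Blei \cite{VWB19}, which uses a network to adjust for confounders that were never recorded. It hides the treatments and outcomes of one fold of units, predicts them from node embeddings, and inserts the predictions into a doubly robust score. Their main result, Theorem~5.1, asserts that the estimate is asymptotically normal at rate $\sqrt n$.

\begin{example}
Students choose whether to attend tutoring, and we want its effect on their grades. Unrecorded motivation influences attendance, grades and friendships. We hide the attendance and grades of some students and train embeddings on the whole friendship graph. The fitted model now depends on the motivation of the held-out students, and each embedding may depend on every other.
\end{example}

The usual analysis of cross-fitting needs the held-out units to be independent of the fitted model, and the example shows that they are not. To compensate, \cite{VWB19} assume that the embeddings are weakly dependent and work through a covariance expansion of two empirical processes.

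It is easier to condition on more. Freeze the network, the training labels and the latent attributes of \emph{all} units. Every embedding is then a constant, while the held-out treatments and outcomes are still independent across units. The error in each score is a product of two prediction errors plus a noise term. Provided the predictions target the true nuisance parameters, the noise terms are centered and their variances add.

This paper provides:
\begin{itemize}[nosep]
\item a proof along these lines, with no empirical processes and no dependence assumption, for the case treated in the appendix of \cite{VWB19};
\item a proof of the printed theorem for a general summary $\lambda$ of the latent attributes;
\item and counterexamples showing that a general $\lambda$ cannot be allowed if the dependence assumption covers only distinct units.
\end{itemize}

\section{Related Work}

The ingredients of the main argument are known, and we record their sources here.

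\parhead{The original proof.}
The only earlier argument we know for the network theorem is that of \cite{VWB19}. It bounds the score error in $L^2$ through three terms, bounds a population bias, and expands the second moment of a difference of empirical processes. We use none of these steps. Two points in that argument also need repair. Its Step~1 factors the diagonal terms in the second moment of the normalized oracle sum, and so treats a quantity of order one as negligible. Its reduction to the identity map $\lambda$ loses generality, as Section~\ref{sec:counter} shows.

\parhead{Cross-fitting.}
Controlling noise by a conditional variance and bias by Cauchy--Schwarz is the method of \cite{Che17}; see also \cite{Ken22}. The most elementary version we know is Wager's \cite{Wag24}, which splits the error in each treatment arm into three terms. These proofs are for i.i.d.\ data with observed confounders. Lemma~\ref{lem:identity} has one bias term and one noise term for the two arms together. The weighted combination that merges the arms is the one used in the LOOP estimator \cite{WG18}.

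\parhead{Dependent data.}
Abadie et al.\ \cite{AADS24} hold the latent quantities fixed in their analysis of a doubly robust estimator based on matrix completion. This is the closest precedent for our conditioning. They assume sub-Gaussian noise and target an average effect over the sample. Balkus et al.\ \cite{BLH26} study cross-fitting for general correlated units through an information-theoretic comparison with independent folds. No such comparison is needed here.

\parhead{Partial representations.}
Identification by a summary of the confounders goes back to \cite{RR83}. For i.i.d.\ data, \cite{Ara26} study the error caused by a representation, including the first-order effect of tuning it. Our counterexamples are network instances of a phenomenon analyzed in \cite{BCLG17}: when one nuisance estimate has the wrong limit, the error of the other enters at first order.

\section{Setup}

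The units $(Y_i,T_i,Z_i)$, $i\le n$, are i.i.d.\ from a fixed law $P$, with outcome $Y_i$, treatment $T_i\in\{0,1\}$ and latent attributes $Z_i$. We call $(T_i,Y_i)$ the \emph{label} of unit $i$, and drop the index for a generic unit. Let $G_n$ denote the network, together with any independent random seed used in training. The standing assumption of \cite[Section~3]{VWB19} is
\begin{equation}\label{eq:ci}
(T_i,Y_i)_{i\le n}\ \indep\ G_n \ \mid\ (Z_i)_{i\le n}.
\end{equation}
With $Q(t,z)=\EE[Y\mid T=t,Z=z]$ and $g(z)=\PP(T=1\mid Z=z)$, the target is
\[
\psi=\EE[Q(1,Z)-Q(0,Z)].
\]

For a measurable map $\lambda$ into $\mathbb R^p$, put
\[
X_i=\lambda(Z_i),\qquad Q_{t,i}=\EE[Y_i\mid T_i=t,X_i],\qquad g_i=\PP(T_i=1\mid X_i).
\]
The last two are written $Q(t,\lambda(Z_i))$ and $g(\lambda(Z_i))$ in \cite{VWB19}. The residuals
\[
r_i=Y_i-Q_{T_i,i},\qquad s_i=T_i-g_i
\]
satisfy $\EE[r_i\mid T_i,X_i]=0$ and $\EE[s_i\mid X_i]=0$. The oracle augmented inverse probability weighted score \cite{RRZ94} is
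\[
\phi_i=Q_{1,i}-Q_{0,i}+\alpha_i\,(Y_i-Q_{T_i,i}),
\qquad
\alpha_i=\frac{T_i}{g_i}-\frac{1-T_i}{1-g_i}.
\]

\section{Estimation}

Fix $K$ and split the units into folds $I_1,\dots,I_K$ with $|I_k|/n\to1/K$. We take the folds to be nonrandom; a split drawn independently of the data reduces to this by relabeling. For each $k$, an arbitrary algorithm receives $G_n$ and the labels outside $I_k$. It returns global parameters $\hat\gamma_k$ and embeddings $\hat\lambda_i\in\mathbb R^p$, which give the predictions
\[
\hat Q_{t,i}=\tilde Q_n(t,\hat\lambda_i;\hat\gamma_k),\qquad
\hat g_i=\tilde g_n(\hat\lambda_i;\hat\gamma_k),\qquad i\in I_k .
\]
Substituting these in $\alpha_i$ and $\phi_i$ gives $\hat\alpha_i$ and $\hat\phi_i$. The estimator is
\[
\hat\psi_n=\frac1K\sum_{k=1}^K\frac1{|I_k|}\sum_{i\in I_k}\hat\phi_i .
\]
The estimating equations in the appendix of \cite{VWB19} are affine in $\psi$ and define the same estimator.

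Write the prediction errors, and a combination of the two outcome errors, as
\[
d_i=\hat g_i-g_i,\qquad e_{t,i}=\hat Q_{t,i}-Q_{t,i},\qquad
h_i=\frac{e_{1,i}}{\hat g_i}+\frac{e_{0,i}}{1-\hat g_i}.
\]

\begin{lemma}\label{lem:identity}
$\hat\phi_i-\phi_i=d_ih_i+N_i$, where $N_i=(\hat\alpha_i-\alpha_i)\,r_i-h_is_i$.
\end{lemma}

\begin{proof}
Subtraction gives $\hat\phi_i-\phi_i=(\hat\alpha_i-\alpha_i)r_i+[e_{1,i}-e_{0,i}-\hat\alpha_ie_{T_i,i}]$. The bracket is $(\hat g_i-1)h_i$ if $T_i=1$ and $\hat g_ih_i$ if $T_i=0$. So it equals $(\hat g_i-T_i)h_i=(d_i-s_i)h_i$.
\end{proof}

\section{Validity}

We restate the assumptions of \cite{VWB19} in their order, omitting the parts we do not need.

Their error norms may be random, and they do not specify what is conditioned on. We allow $\|u\|_{P,2}=\EE[u^2\mid\cH]^{1/2}$ for \emph{any} $\sigma$-field $\cH$, which may depend on $n$ and on the fold. For instance, $\cH$ may be trivial or generated by the training data. Bounds on these norms are uniform over the units of a fold. The proof is unchanged if the squared norms are instead averaged over the fold, which covers empirical norms.

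\begin{assumption}\label{a:model}
The noises $\zeta=Y-Q(T,Z)$ and $\nu=T-g(Z)$ satisfy $\EE[\zeta\mid T,Z]=0$ and $\EE[\nu\mid Z]=0$.
\end{assumption}

\begin{assumption}\label{a:ident}
Either (i) $(Q(0,Z),Q(1,Z))$ or (ii) $g(Z)$ is a function of $X=\lambda(Z)$. Also, $\|d_i\|_{P,2}$, $\|e_{0,i}\|_{P,2}$ and $\|e_{1,i}\|_{P,2}$ are $o_P(1)$.
\end{assumption}

\begin{assumption}\label{a:moment}
$\EE Y^4<\infty$, $\EE\zeta^2>0$, and $\eps\le g_i\le1-\eps$ almost surely, for some $\eps>0$.
\end{assumption}

\begin{assumption}\label{a:rate}
$\|d_i\|_{P,2}\,\|e_{t,i}\|_{P,2}=o_P(n^{-1/2})$ for $t=0,1$, and $\eps\le\hat g_i\le1-\eps$ almost surely.\footnote{If the bounds on the $\hat g_i$ hold only on an event of probability tending to one, clip $\tilde g_n$ to $[\eps,1-\eps]$. This increases no error and leaves $\hat\psi_n$ unchanged on that event.}
\end{assumption}

The last assumption of \cite{VWB19} concerns bounded continuous functions of the embeddings that have mean zero. We take this to mean functions centered under the common law of the embeddings, a law that may change with $n$.

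\begin{assumption}\label{a:dep}
The embeddings in a fold have a common law, and for all $i,j$ in the fold and every bounded continuous $f$,
\[
\Cov\big(f(\hat\lambda_i),f(\hat\lambda_j)\big)=o(1/n).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:model}--\ref{a:rate} hold, together with any one of the following:
\begin{enumerate}[label=(\alph*),nosep]
\item $Q(0,Z)$, $Q(1,Z)$ and $g(Z)$ are all functions of $X$, as when $\lambda$ is the identity;
\item \eqref{eq:ci} holds with $(X_i)_{i\le n}$ in place of $(Z_i)_{i\le n}$;
\item Assumption~\ref{a:dep}.
\end{enumerate}
Then $\sigma^2=\EE(\phi_1-\psi)^2$ is positive and finite, and
\[
\sqrt n\,(\hat\psi_n-\psi)=\frac1{\sqrt n}\sum_{i=1}^n(\phi_i-\psi)+o_P(1),
\qquad
\sigma^{-1}\sqrt n\,(\hat\psi_n-\psi)\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Assumption~\ref{a:rate} removes the product in Lemma~\ref{lem:identity}, so the only issue is the sum of the $N_i$. Step~2 bounds it under (a) or (b), and Step~3 under (c). Neither step uses the other.

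\parhead{Interpretation and Significance.}
Case (c) is Theorem~5.1 of \cite{VWB19} as printed; their $\varphi_0$ is our $\phi_i-\psi$. Their dependence assumption is stated for any $i,j$, and their proof applies it on the diagonal. But the case $i=j$ is very restrictive. Step~3 shows that, with the other assumptions, it forces $Q_{0,i}$, $Q_{1,i}$ and $g_i$ to be constants. The unadjusted difference of means is then already consistent.

The authors describe the assumption as a mild limit on pairwise dependence, so they presumably intend $i\ne j$. Their proof is written for the identity map, and their discussion asks the embeddings to capture what predicts both treatment and outcome. Case (a) proves this version, and shows that Assumption~\ref{a:dep} can be deleted from it. Case (b) permits a summary that preserves only one nuisance parameter. It applies, for example, when the network is generated from the $X_i$ and independent noise.

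One reading remains: Assumption~\ref{a:dep} only for $i\ne j$, with neither (a) nor (b). We do not prove the theorem under that reading, because it is false.

\section{Counterexamples}\label{sec:counter}

The network can reveal a part of $Z_i$ that $\lambda$ discards. A prediction error can then be correlated with the residual of the same unit, even when the embeddings are independent.

\begin{proposition}
Under each of alternatives (i) and (ii) of Assumption~\ref{a:ident}, there is a model with bounded outcomes and i.i.d.\ embeddings that satisfies \eqref{eq:ci} and Assumptions~\ref{a:model}--\ref{a:rate}, but in which $\sqrt n(\hat\psi_n-\psi)\to\infty$ in probability.
\end{proposition}

\begin{proof}
Let $Z$ be a uniform random sign, and let $\zeta$ be a uniform sign independent of $(T,Z)$. Link $i$ and $j$, loops included, exactly when $Z_i=Z_j=1$. Then \eqref{eq:ci} holds. Set $\hat\lambda_i=1$ if $i$ has a link and $\hat\lambda_i=-1$ otherwise, so that $\hat\lambda_i=Z_i$. Take $\lambda\equiv0$, $\hat Q_{0,i}=0$, $a_n=n^{-1/3}$ for $n\ge2$, and either row below. The last column is the resulting score.
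\[
\begin{array}{c|cccc|c}
 & g(Z) & Y & \hat g_i & \hat Q_{1,i} & \hat\phi_i\\ \hline
\text{(i)} & 1/2+Z/4 & \zeta & 1/2 & -a_n\hat\lambda_i & a_nZ_i(2T_i-1)+\hat\alpha_i\zeta_i\\
\text{(ii)} & 1/2 & TZ+\zeta & 1/(2+a_n\hat\lambda_i) & 0 & 2T_iZ_i+a_nT_i+\hat\alpha_i\zeta_i
\end{array}
\]
In both rows $\psi=0$, $Q_{t,i}=0$ and $g_i=1/2$. Every prediction error is at most $a_n$ in absolute value, and $d_i\equiv0$ or $e_{0,i}\equiv e_{1,i}\equiv0$. So the assumptions hold with $\eps=1/6$. The $\hat\phi_i$ are i.i.d.\ and uniformly bounded, with mean $a_n/2$. Hence $\sqrt n(\hat\psi_n-\psi)=n^{1/6}/2+O_P(1)$.
\end{proof}

These models also meet the moment conditions of \cite{VWB19} that we omitted, since all variables are bounded and $\EE\nu^2\ge3/16$. The covariances in Assumption~\ref{a:dep} vanish for $i\ne j$.

The same models show that the common law in Assumption~\ref{a:dep} is needed. Take $\hat\lambda_i=i$ and store the signs in $\hat\gamma_k$. The predictions are unchanged, and now all covariances vanish, including those with $i=j$.

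\appendix
\section{Proof of Main Result}\label{app:proof}

Fix a fold $I$ of size $m$, and write $\|u\|^2=m^{-1}\sum_{i\in I}|u_i|^2$. The bounds on $g_i$ and $\hat g_i$ give
\[
|d_i|,|s_i|\le1,\qquad
|h_i|\le\eps^{-1}(|e_{0,i}|+|e_{1,i}|),\qquad
|\hat\alpha_i-\alpha_i|\le\eps^{-2}|d_i| .
\]
We use Markov's inequality in the form $\PP(V>\delta)\le\EE\min\{1,\EE[V\mid\mathcal A]/\delta\}$, for $V\ge0$ and any $\sigma$-field $\mathcal A$. It shows that a nonnegative variable is $o_P(1)$ whenever some conditional mean of it is.

\parhead{Step 1: Reduction to the noise.}
By Assumptions~\ref{a:ident} and~\ref{a:rate} and Cauchy--Schwarz, the averages over $I$ of $d_i^2$, $h_i^2$ and $\sqrt m\,|d_ih_i|$ have conditional mean $o_P(1)$ given $\cH$. Therefore
\begin{equation}\label{eq:errors}
\|d\|=o_P(1),\qquad \|h\|=o_P(1),\qquad \sum_{i\in I}|d_ih_i|=o_P(\sqrt m).
\end{equation}
Steps 2 and 3 prove that
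\begin{equation}\label{eq:noise}
\sum_{i\in I}N_i=o_P(\sqrt m).
\end{equation}
Summing Lemma~\ref{lem:identity} over each of the $K$ folds then gives
\begin{equation}\label{eq:oracle}
\hat\psi_n-\psi=\sum_{k=1}^K\frac1{K|I_k|}\sum_{i\in I_k}(\phi_i-\psi)+o_P(n^{-1/2}).
\end{equation}

The $\phi_i$ are i.i.d., with mean $\EE[Q_{1,i}-Q_{0,i}]$. This mean is $\psi$. Under (i), the tower property and the bounds on $g_i$ give $Q_{t,i}=Q(t,Z_i)$. Under (ii), $g_i=g(Z_i)$, so conditioning on $X_i$ and on $Z_i$ evaluates $\EE[\alpha_iY_i]$ as $\EE[Q_{1,i}-Q_{0,i}]$ and as $\psi$, respectively.

Their variance is $\sigma^2=\Var(Q_{1,i}-Q_{0,i})+\EE[\alpha_i^2r_i^2]$. It is finite because $\eps\,\EE Q_{t,i}^2\le\EE Y^2$ and $|\alpha_i|\le1/\eps$. It is positive because $|\alpha_i|\ge1$ and, by the least-squares property of $Q(T,Z)$, $\EE r_i^2\ge\EE\zeta^2>0$.

Each inner sum in \eqref{eq:oracle} is thus $O_P(\sqrt n)$, so we may replace $K|I_k|$ by $n$. The central limit theorem for i.i.d.\ variables gives the result.

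\parhead{Step 2: The noise under (a) or (b).}
Let $S_i=Z_i$ under (a), where $r_i=\zeta_i$ and $s_i=\nu_i$. Let $S_i=X_i$ under (b). In both cases
\[
\EE[r_i\mid T_i,S_i]=0,\qquad \EE[s_i\mid S_i]=0,
\]
and the labels are independent of $G_n$ given $S_1,\dots,S_n$.

Let $\cF$ be generated by $G_n$, by $S_1,\dots,S_n$, and by the labels outside $I$. The units are i.i.d., so given $\cF$ the labels in $I$ are independent, with laws $P(\cdot\mid S_i)$. For $i\in I$, the predictions and their targets are $\cF$-measurable. Given $\cF$, then, $h_i$ is a constant and $\hat\alpha_i-\alpha_i$ is a function of $T_i$, so the $N_i$ are independent and centered. With $v_i=\EE[r_i^2\mid S_i]$,
\[
\EE\Big[\frac1m\Big(\sum_{i\in I}N_i\Big)^2\,\Big|\,\cF\Big]
\le\frac2m\sum_{i\in I}\big(h_i^2+\eps^{-4}d_i^2v_i\big)
\le2\|h\|^2+2\eps^{-4}\|d\|\,\|v\| ,
\]
using $d_i^2\le|d_i|$ and Cauchy--Schwarz. Since $\EE\|v\|^2\le\EE r_1^4<\infty$, the right side is $o_P(1)$ by \eqref{eq:errors}. This proves \eqref{eq:noise}, and with it cases (a) and (b).

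\parhead{Step 3: The noise under (c).}
We first show that all but $O_P(1)$ of the embeddings coincide. Let $L_n$ have their common law. By Assumption~\ref{a:dep} with $i=j$, the continuous seminorms $f\mapsto(n\Var f(L_n))^{1/2}$ on the Banach space $C_b(\mathbb R^p)$ are pointwise bounded. The uniform boundedness principle gives an $M$ such that $\Var f(L_n)\le M/n$ for all $n$ and all continuous $f$ with $|f|\le1$.

Let $\ell_n$ be a vector of coordinatewise medians of $L_n$. Each of the $2p$ open half-spaces $\{x_l>\ell_{n,l}\}$ and $\{x_l<\ell_{n,l}\}$ contains $L_n$ with some probability $\pi\le1/2$. Its indicator is a pointwise limit of such functions $f$, so $\pi/2\le\pi(1-\pi)\le M/n$. Hence
\[
J=\{i\in I:\hat\lambda_i\ne\ell_n\}\quad\text{satisfies}\quad \EE|J|\le4pM .
\]

Next, $\eta_i=(Q_{0,i},Q_{1,i},g_i)$ is almost surely constant. Indeed, all units in $I\setminus J$ have the same prediction $\hat\eta_i$. Summing over $\lfloor m/2\rfloor$ fixed disjoint pairs in $I$ therefore gives
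\[
\sum_{\text{pairs }\{i,j\}}\min\{1,|\eta_i-\eta_j|\}\le|J|+m\|\hat\eta-\eta\|=o_P(m),
\]
by Assumption~\ref{a:ident} and Markov's inequality. The law of large numbers forces $\EE\min\{1,|\eta_1-\eta_2|\}=0$.

On $I\setminus J$, the errors $d_i$ and $h_i$ thus take common values, which are $o_P(1)$ by \eqref{eq:errors}. There $N_i$ is a linear combination of $T_ir_i$, $(1-T_i)r_i$ and $s_i$, with $o_P(1)$ coefficients that do not depend on $i$. Each of these three sequences is i.i.d., centered and square integrable. Its sum over $I$ is $O_P(\sqrt m)$ and its largest absolute term is $o_P(\sqrt m)$, so its sum over $I\setminus J$ is $O_P(\sqrt m)$. It follows that $\sum_{i\in I\setminus J}N_i=o_P(\sqrt m)$. Finally,
\[
\sum_{i\in J}|N_i|\le|J|\Big(\eps^{-2}\max_{i\in I}|r_i|+\sqrt m\,\|h\|\Big)=o_P(\sqrt m).
\]
This proves \eqref{eq:noise} in case (c). \qed

\end{document}
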